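# An Exponential Delay-Throughput Law for Network Coding in Large ICMNs with Poisson Meeting Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an intermittently connected mobile network (ICMN), throughput can be given up to reduce delay. We ask how much delay can be saved when nodes may send arbitrary functions of their data. The network has $n$ nodes, permutation traffic, and independent Poisson meetings of rate $\beta$ between pairs. Past meetings and arrivals are known at no cost, future ones are unknown, and decoding must be exact. Let $\rho$ be the load relative to the routing capacity $\mu=n\beta/4$. Routing is known to need mean delay $\Omega(\rho/\beta)$. We prove that every network code needs mean delay at least $(2/\beta)e^{-2/\rho}$. For each fixed $\rho<1$ and all sufficiently large $n$, XORs of whole packets attain this bound within a factor $C/(1-\rho)$, where $C$ is a large absolute constant. Thus no code avoids a delay of order $n/\mu$ at constant load, but the optimal delay falls exponentially in $1/\rho$. For fixed $0<\alpha<1$ and unrestricted packet length, we also show that the largest load compatible with delay $n^{\alpha}/\mu$ is $\Theta(1/\log n)$, against $O(n^{\alpha-1})$ for routing.

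**Keywords:** Intermittently Connected Mobile Network (ICMN) · Delay-Throughput Tradeoff · Network Coding · Information-Theoretic Converse · Poisson Process

## 1 Introduction

The nodes of an intermittently connected mobile network (ICMN) communicate only when their motion brings them together. A relay must therefore accept data before it knows whom it will meet next. The standard model of this situation lets every pair of nodes meet according to an independent Poisson process of rate $\beta$ [2].

Chen, Shen, Zhu and Jiang [1] studied the limits of this model, building on Neely and Modiano [4]. With $n$ nodes and one flow of rate $\lambda$ per node, they showed that routing has capacity $\mu=n\beta/4$. Write $\rho=\lambda/\mu$. For $\rho<1$, their two-hop algorithm has mean delay

$$
D=\frac{n-1}{\mu-\lambda}\le\frac{4}{(1-\rho)\beta}, \tag{1}
$$

and they showed that every routing algorithm satisfies

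$$
D\ge\frac{(1-\ln 2)\lambda}{2(n-1)\beta^2}\ge\frac{1-\ln 2}{8}\cdot\frac{\rho}{\beta}. \tag{2}
$$

The proof of (2) counts copies. A packet reaches its destination quickly only if many nodes carry it, and each copy uses a meeting. This argument says nothing about a relay that mixes packets of different flows, since one mixture may be useful to many destinations. It leaves two questions open. Can any method of communication sustain a constant load with delay much smaller than the inter-meeting time $1/\beta$? If none can, is the linear dependence on $\rho$ in (2) the true tradeoff?

We show that the answer to both questions is no, and we determine the law that replaces (2). All results assume that past meetings and arrivals are known to the nodes at no cost. Our contributions are the following.

- We prove that $D\ge(2/\beta)e^{-2/\rho}$ for every causal network code with exact decoding. The code may be nonlinear and may mix all flows. The bound holds for every $n$ and every packet length.
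- For each fixed $\rho<1$ and all large $n$, we give a code with $D\le Ce^{-2/\rho}/((1-\rho)\beta)$, where $C$ is absolute. It uses only XORs of whole packets. This determines the optimal delay of large networks up to a constant factor, uniformly over loads bounded away from $1$.
- For fixed $0<\alpha<1$ and unrestricted packet length, we show that the optimal load at delay $n^\alpha/\mu$ is $\Theta(1/\log n)$. This exceeds the load of every routing algorithm by a polynomial factor.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states and proves the results. Section 5 evaluates the bounds and discusses their limitations, and Section 6 concludes.

## 2 Related Works

Grossglauser and Tse [3] showed that mobility allows constant throughput per flow in a large network. Neely and Modiano [4] proved that, in a cell-partitioned network with i.i.d. mobility, the ratio of delay to rate is $\Omega(n)$ for protocols that replicate packets. Bound (2) is the counterpart of their theorem for Poisson meetings. Other polynomial tradeoffs arise when the transmission range can be varied [5].

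Coding has been used to improve such tradeoffs. Ying, Yang and Srikant [6] obtained throughput of order $\sqrt{D/n}$ for fast mobiles by joint coding and scheduling. Kong, Yeh and Soljanin [7] used Reed–Solomon codes to remove a logarithmic factor from the delay under random walk mobility. Network coding was studied for mobile ad hoc networks in [8] and for disruption tolerant networks in [9]. To our knowledge, this literature contains neither an exponential tradeoff nor a tight delay bound over all codes in the Poisson model.

In static undirected networks, the benefit of coding across $k$ unicast flows is limited. It is at most polylogarithmic for completion time [10]. For throughput, a strict benefit was found recently [11], and its worst-case order is $\Theta(\log k)$ [12]. Those results concern a fixed, known topology and do not apply to an ICMN.

Our codes borrow their central idea from broadcast channels with feedback [13] and, most directly, from Maddah-Ali and Tse [14]. Data that reached the wrong receivers are combined into fewer symbols, each wanted by more receivers, and repeating this step costs a harmonic sum. Matching pieces of data according to where they happened to land is also the idea of decentralized coded caching [15]. Those works have a central transmitter and a broadcast medium. An ICMN has neither, and our task is to realize the idea through pairwise meetings without losing the leading constant.

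The converse in [14] also contains a harmonic sum, but it relies on the transmitter not knowing the current channel. In an ICMN the sender knows its receiver, and the loss comes from the delay constraint. Our converse conditions on a random set of nodes, in the spirit of Katz and Trevisan [16]. It then sums over the size of that set, using Han's inequality [17] and a telescoping step reminiscent of the area theorem [18].

## 3 System Models and Definitions

The network, mobility and traffic are those of [1]. We enlarge only the class of permitted algorithms.

### 3.1 Network and Mobility Model

There are $n\ge2$ nodes with unlimited storage. Distinct pairs meet according to independent Poisson processes of rate $\beta$. At each meeting a fair coin selects the sender, which transmits one string of $B\ge1$ bits to the other node. No third node hears it.

We call a meeting with sender $v$ and receiver $i$ a *contact* $v\to i$. The contacts of the ordered pairs form independent Poisson processes of rate $\beta/2$.

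### 3.2 Traffic Model

Fix any permutation $\varphi$ of the nodes without fixed points. Packets addressed to $\varphi(i)$ arrive at node $i$ according to a Poisson process of rate $\lambda$. Payloads are uniform on $\{0,1\}^B$. All payloads, arrival processes and contact processes are independent, and the network starts empty. We put $\mu=n\beta/4$ and call $\rho=\lambda/\mu$ the *load*.

### 3.3 Coding Model

The *control history* at time $t$ consists of a shared random seed and the times and participants of all arrivals and contacts up to $t$. The seed is independent of everything else. The control history contains no payload information, and we assume that all nodes know it at no cost. In particular, headers and acknowledgments are not charged.

The *data* $Z_i(t)$ of node $i$ consist of the payloads that have arrived at $i$ as a source and the strings that $i$ has received. Under a *code*, the string sent at a contact $v\to i$ is an arbitrary function of the current control history and the data of $v$. Routing, replication, erasure coding and coding across flows are special cases.

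### 3.4 Performance Metrics

**End-to-end delay.** A packet is delivered as soon as the control history and the data of its destination determine its payload. Its delay $D_p$ is the time from arrival to delivery. The mean delay of a code is

$$
D=\limsup_{T\to\infty}\frac1{n\lambda T}\,\mathbb E\sum_{p\text{ arriving in }[0,T]}D_p .
$$

**Optimal delay.** We write $D^*$ for the infimum of $D$ over all codes, with $n,\beta,\rho,B$ and $\varphi$ given.

## 4 Optimal Delay and Delay-Throughput Tradeoff

We first determine the optimal delay at a fixed load. We then let the load vanish as $n$ grows, and finally express the results in terms of mobility parameters.

### 4.1 Optimal Delay

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every packet length $B$ and every traffic permutation $\varphi$.*

*(a) For all $n\ge2$ and $\rho>0$,*

$$
D^*\ge\frac2\beta\,e^{-2/\rho}.
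$$

*(b) For each $\rho\in(0,1)$ and all $n\ge n_0(\rho)$,*

$$
D^*\le\frac{C}{(1-\rho)\beta}\,e^{-2/\rho}.
$$

*The bound in (b) is met by a code that transmits only XORs of whole packets.*

Part (a) is proved in Section 4.1.1 and part (b) in Section 4.1.2.

#### 4.1.1 Proof of Necessity

Let $r=(n-1)\beta/2$ be the rate at which a node receives strings. Since $n/r\ge2/\beta$ and $r/\lambda\le2/\rho$, part (a) follows from the next lemma.

**Lemma 1.** *Every code satisfies $rD\ge n\,e^{-r/\lambda}$.*

The proof gives a destination the knowledge of $k$ random nodes. For each $k$ this yields an inequality with one term charged to reception capacity and one charged to undelivered packets. Both kinds of terms telescope in $k$.

*Proof.* We may assume $D<\infty$. Let $W_i(t)$ be the payloads addressed to $i$ that have arrived by time $t$, whether delivered or not. Put $V_i=(Z_i,W_i)$ and $V_S=(V_j)_{j\in S}$.

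Once the control history is fixed, these variables are functions of finitely many independent payloads. We compute entropies for a fixed control history, in units of $B$ bits. An entropy of variables at time $t$ is then a function of the control history up to $t$, and it is at most the number of arrivals. The symbol $\mathbb E$ averages over the history and over the random choices of nodes below, which are independent of it.

Fix $T>0$. Let $S$ be a uniform set of $k$ nodes and, if $k<n$, let $i$ be uniform outside $S$. Define

$$
h_k=\mathbb E\,H(V_S(T)),\qquad q_k(t)=\mathbb E\,H\big(W_i(t)\mid Z_i(t),V_S(t)\big),
$$

and put $q_n=0$. Conditioning reduces entropy, so $q_k(t)$ and $h_{k+1}-h_k$ are nonincreasing in $k$. Since $h_0=0$, the ratio $h_k/k$ is also nonincreasing, which is Han's inequality.

Given the value of $Z_i(t)$, a delivered payload has entropy zero and any other payload has entropy at most one. Hence $nq_0(t)$ is at most the expected number of undelivered packets at time $t$. Integrating gives

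$$
\limsup_{T\to\infty}\frac1T\int_0^Tq_0(t)\,dt\le\lambda D. \tag{3}
$$

*Step 1: the joint knowledge of $k+1$ nodes.* Fix $0\le k\le n-1$. At a contact, let $X$ denote the transmitted string, and evaluate all other variables just before the contact. Put

$$
x_k=\mathbb E\sum_{\text{contacts into }i\text{ in }[0,T]}H(X\mid V_i,V_S).
$$

Apply the chain rule to $V_{S\cup\{i\}}(T)$ in chronological order. Almost surely no two events are simultaneous.

An arrival contributes one if its flow has an endpoint in $S\cup\{i\}$, and zero otherwise. The expected number of such flows is $2(k+1)-(k+1)k/(n-1)$. A contact into any member of $S\cup\{i\}$ contributes $H(X\mid V_{S\cup\{i\}})$. Since $i$ is a uniform member of this set,

$$
\frac{h_{k+1}}{k+1}=\lambda T\Big(2-\frac{k}{n-1}\Big)+x_k. \tag{4}
$$

*Step 2: the data of one node, given $k$ others.* Follow $H(Z_i\mid V_S)$ through time. An arrival increases it by one if the source is $i$ and $\varphi(i)\notin S$. Other arrivals leave it unchanged. A contact into a node other than $i$ cannot increase it. A contact $v\to i$ increases it by

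$$
H(X\mid Z_i,V_S)=H(X\mid V_i,V_S)+I(X;W_i\mid Z_i,V_S).
$$

The string $X$ is a function of $V_v$, so

$$
I(X;W_i\mid Z_i,V_S)\le H(W_i\mid Z_i,V_S)-H(W_i\mid Z_i,V_{S\cup\{v\}}). \tag{5}
$$

For each $v$, the right side of (5) is determined by the control history strictly before the contact, and it vanishes if $v\in S$. By the compensation formula for Poisson processes [19], its expected sum over contacts $v\to i$ is $\beta/2$ times its expected time integral. Summing over the $n-1-k$ nodes outside $S\cup\{i\}$ bounds the total contribution of (5) by

$$
\delta_k:=r\int_0^T\big(q_k(t)-q_{k+1}(t)\big)\,dt .
$$

At time $T$, the chain rule gives $\mathbb E\,H(Z_i\mid V_S)=h_{k+1}-h_k-q_k(T)$. Therefore

$$
h_{k+1}-h_k-q_k(T)\le\lambda T\Big(1-\frac k{n-1}\Big)+x_k+\delta_k. \tag{6}
$$

Eliminating $x_k$ between (4) and (6), we obtain

$$
\lambda T\le\Delta_k+\delta_k+q_0(T),\qquad \Delta_k:=h_k-\frac{k}{k+1}h_{k+1}. \tag{7}
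$$

*Step 3: summing over $k$.* We have $\Delta_0=0$, and all $\Delta_k$ and $\delta_k$ are nonnegative. Also $h_n=n\lambda T$, and

$$
h_1=\mathbb E\,H(Z_i(T))+q_0(T)\le(\lambda+r)T+q_0(T).
$$

Consequently

$$
\sum_{k=1}^{n-1}\frac{\Delta_k}{k}=h_1-\frac{h_n}n\le rT+q_0(T),\qquad \sum_{k=0}^{n-1}\delta_k=r\int_0^Tq_0(t)\,dt. \tag{8}
$$

Let $y=ne^{-r/\lambda}$ and $w_k=1/\max\{k,y\}$. Then

$$
w:=\sum_{k=0}^{n-1}w_k\ge\int_0^n\frac{dx}{\max\{x,y\}}=1+\ln\frac ny=1+\frac r\lambda .
$$

Multiply (7) by $w_k$ and sum. Use $w_k\le1/k$ for the terms $\Delta_k$ and $w_k\le1/y$ for the terms $\delta_k$. By (8),

$$
(\lambda+r)T\le rT+\frac ry\int_0^Tq_0(t)\,dt+(1+w)\,q_0(T).
$$

By (3), $q_0(T)$ stays bounded along some sequence $T\to\infty$. Divide by $T$ and pass to the limit along this sequence. Using (3) again gives $\lambda\le r\lambda D/y$, which is the claim. ∎

#### 4.1.2 Proof of Sufficiency

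Here and in the proof of Lemma 4, we choose the time unit so that $\beta=2/n$. Each ordered pair then has contact rate $1/n$, and $\mu=1/2$.

The basic saving is simple. Suppose that a packet for $i$ has been given to $j$, and a packet for $j$ has been given to $i$. Their XOR serves both nodes. We repeat such steps until each remaining string serves $g$ nodes, at a cost of about $\ln g$ transmissions per original packet. The volume of data has then shrunk by a factor of about $g$. We can therefore afford a redundancy of $g$, which gives delay $O(n/g)$.

We first reduce the problem to delivering one batch. Divide time into *frames* of length $F$.

**Lemma 2.** *Suppose that at the start of every frame a procedure accepts $m$ packets from each flow, and within two frames either delivers all of them or fails. Suppose that the outcome depends only on the contacts in these two frames and on fresh shared randomness, and that failure has probability $\varepsilon$. If $m\to\infty$ and $\varepsilon\to0$ as $n\to\infty$, while $\lambda F/m$ is a constant in $(0,1)$, then some code has $D\le4F$ for all large $n$.*

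*Proof.* Each source keeps one queue for odd frames and one for even frames. An arriving packet joins the queue of the next frame. A batch consists of the $m$ oldest packets in the queue, padded with zero strings if necessary. Packets leave the queue only after a successful batch, and the outcome is known before the same queue is served again.

The number $R$ of packets left over in one queue evolves as $R'=(R+A-m\xi)^+$. Here $A$ is Poisson with mean $\lambda F$, and $\xi$ indicates success. The pairs $(A,\xi)$ are i.i.d., with independent components. Kingman's bound [20] gives

$$
\mathbb ER\le\frac{\operatorname{Var}(A-m\xi)}{2\,|\mathbb E(A-m\xi)|}\le\frac{\lambda F+\varepsilon m^2}{2\big((1-\varepsilon)m-\lambda F\big)}=o(m).
$$

The delay of a packet is at most $3F$, plus $2F$ for each time it is left over. Little's law now gives $D\le3F+2F\cdot o(m)/(\lambda F)$. ∎

The procedure uses two tools.

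**Random XORs.** A random XOR of a list includes each entry independently with probability $1/2$. A node that knows all but $x$ entries and obtains $y$ independent random XORs can recover the list, except with probability at most

$$
2^{x-y}. \tag{9}
$$

Indeed, each nonzero vector of $\mathbb F_2^x$ lies in the kernel of the coefficient matrix with probability $2^{-y}$.

**Anycast.** Suppose that a node has one list of strings for each of several disjoint target sets. Whenever it contacts a member of a target set, it sends the next string on that set's list. Given the lists, the receivers of all strings of all senders are independent. Each is uniform on the target set with the sender removed.

We now set the parameters. Fix $\rho\le1/100$ and put $\Lambda=1/\lambda=2/\rho\ge200$. The following quantities do not depend on $n$:

$$
s=\lfloor e^{\Lambda/2-22}\rfloor,\quad g=s^2,\quad J=\Big\lfloor\frac\Lambda{20}\Big\rfloor,\quad\theta=\frac J{J-1},\quad\gamma=\Big(1+\frac1\Lambda\Big)^{1/s}.
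$$

Define also

$$
m=\Big\lfloor\frac{8n}{g(\Lambda-1)}\Big\rfloor,\qquad F=(\Lambda-1)m,\qquad M=\lceil\ln^2n\rceil,
$$

$$
Q_j=\binom{M+1}{j^2},\qquad b_j=\Big\lfloor\frac{\gamma^j\theta mM}{nj^2}\Big\rfloor\quad(1\le j\le s),\qquad b_0=b_1 .
$$

As $n\to\infty$, we have $b_j=\Theta(\ln^2n)$, and each $Q_j$ is polylogarithmic in $n$.

Split the nodes into $J$ *zones* whose sizes differ by at most one. Split each zone into *classes* of size $M$ or $M+1$, which is possible for large $n$. For each zone $z$ and each $j$, split the nodes outside $z$ into $Q_j$ *teams* whose sizes differ by at most one. A team has size $(1+o(1))\,n/(\theta Q_j)$.

The procedure has $s$ rounds. An *item* of round $j$ is a string held by one node, together with an *audience*, which is a set of $j^2$ nodes in one class.

**Algorithm 1. Processing one batch.**

1. **Scatter** (time $2m$). Each source anycasts its $m$ packets to the set of all nodes. These become the items of round 1. The audience of each is its destination.

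2. For $j=1,\dots,s$, perform the following.

   a. **Gather** (time $2b_{j-1}n/M$, divided equally among the zones). For each class $\mathcal C$ in zone $z$, draw an independent uniform injection from the $j^2$-subsets of $\mathcal C$ to the teams of $(z,j)$. During the time assigned to $z$, anycast each item of these classes to the team assigned to its audience.

   For each node $u$ in the team assigned to $U\subseteq\mathcal C$, the items of class $\mathcal C$ that $u$ receives form a *block* with audience $U$. A block may be empty.

   b. **Place** (only if $j<s$; time $\gamma b_j(2j+1)n/M$). For each of its blocks, node $u$ forms $b_j$ random XORs of the block and handles them one after another. It sends the current XOR to the first $2j+1$ distinct members of $\mathcal C\setminus U$ that it contacts. The XOR becomes an item of round $j+1$, held by $u$. Its audience consists of $U$ and these receivers. Different classes are handled in parallel.

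3. **Spread** (time $2gb_sn/M$). For each block of round $s$, its holder forms $gb_s$ random XORs and anycasts them to the zone containing the audience. We call them *final strings*. They have the audience of their block.

4. **Deliver** (time $F/2$, in the next frame). At a contact $v\to i$ within a zone, $v$ sends the first final string it received whose audience contains $i$, if there is one.

The batch fails if an anycast or a Place step overruns its time, or if the decoding described below fails.

**Lemma 3.** *For fixed $\rho\le1/100$ and all large $n$, Algorithm 1 yields a code with*

$$
D\le\frac{e^{49}}{\beta}\,e^{-2/\rho}.
$$

*Proof.* We check that the schedule fits, that the steps finish, and that all destinations can decode.

*Step 1: the schedule fits.* Put $\kappa=\gamma^s\theta$. Since $J-1\ge\Lambda/25$, we have $\kappa\le1+27/\Lambda\le1.135$. Scatter, Gather and Spread together take at most

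$$
\big(2+2\kappa(1+\pi^2/6)+2\kappa\big)m\le11m.
$$

Since $\ln g\le\Lambda-44$, the Place steps take at most

$$
\kappa m\sum_{j=1}^{s-1}\frac{2j+1}{j^2}\le\kappa m(\ln g+4)\le(\ln g+31)m .
$$

Thus steps 1–3 of the algorithm take at most $(\Lambda-2)m<F$.

Place uses only contacts between different zones, because a team lies outside the zone it serves. Deliver uses only contacts within a zone. As $11m\le F/2$, we can assign to Deliver a fixed set of times of total length $F/2$ during which the next batch is either in a Place step or idle. Hence one batch can start in every frame.

*Step 2: the steps finish.* Below, "w.h.p." means with failure probability $n^{-\omega(1)}$. Only polynomially many events are involved, so they hold simultaneously w.h.p. To avoid conditioning on completion, we let each anycast and Place step run to its end on an independent continuation of the contact processes. We show that w.h.p. no continuation is used.

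Scatter needs $m$ contacts per source, and the mean number available is $(2-o(1))m$. Afterwards, the number of items of one class at one node is a sum of independent indicators with mean at most $(M+1)m/(n-1)\sim b_0/(\gamma\theta)$. By Chernoff bounds, w.h.p. Scatter finishes and all these numbers are at most $b_0$. Thus, at the start of round $j$, every node holds at most $b_{j-1}$ items per class. For $j\ge2$ this holds by construction.

For Gather, condition on the items and their audiences. Fix a sender, a zone and a team. The length of the corresponding list is a sum over at most $(1+o(1))n/(JM)$ classes. Because the injections are independent, the summands are independent. Each lies in $[0,b_{j-1}]$ and has mean at most $b_{j-1}/Q_j$. By Hoeffding's inequality, the length is w.h.p. at most

$$
\frac{1.5\,b_{j-1}n}{JMQ_j}.
$$

The number of available contacts with the team is Poisson with mean asymptotic to $(2/\theta)\,b_{j-1}n/(JMQ_j)$. Since $2/\theta\ge1.8$, Gather finishes w.h.p.

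In Place, a block needs $b_j(2j+1)$ suitable contacts, and these occur at rate at least $(M-g)/n$. A Poisson process of this rate has $(\gamma-o(1))\,b_j(2j+1)$ points on average in the allotted time. Since $\gamma>1$ is fixed and $b_j=\Theta(\ln^2n)$, Place finishes w.h.p.

In Spread, the list for zone $z$ has length at most $gb_s|z|/M$. The mean number of available contacts is twice this quantity, so Spread also finishes w.h.p.

*Step 3: blocks have few unknown items.* Fix a block of round $j$ and a member $i$ of its audience. We claim that w.h.p. the block contains at most $b_j/\sqrt\gamma$ items that $i$ has not received. Condition on all the injections.

In round 1, there are $m$ items with audience $\{i\}$. They join the block independently, each with probability at most $(1+o(1))\theta Q_1/n$. The mean count is at most $(1+o(1))\,b_1/\gamma$.

Now consider a block of round $j+1$ with audience $U'$. Put $a=j^2$ and $a'=(j+1)^2$. Every item in this block was formed from a block of round $j$ with some audience $U\subset U'$, and was sent to all of $U'\setminus U$. If $i$ has not received it, then $i\in U$.

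There are $\binom{a'-1}{a-1}$ such sets $U$. Each gives rise to $(1+o(1))\,b_jn/(\theta Q_j)$ items. By the symmetry and memorylessness of the contact processes, the receiver sets of these items in Place are independent uniform $(a'-a)$-subsets of $\mathcal C\setminus U$. An item that acquires audience $U'$ then joins our block with probability at most $(1+o(1))\theta Q_{j+1}/n$, independently of the others.

The count is therefore bounded by a sum of independent indicators with mean at most

$$
(1+o(1))\,b_j\binom{a'-1}{a-1}\frac{Q_{j+1}}{Q_j\binom{|\mathcal C|-a}{a'-a}}
=(1+o(1))\,b_j\frac a{a'}
=(1+o(1))\frac{b_{j+1}}\gamma .
$$

Here we used $|\mathcal C|\in\{M,M+1\}$ and the identity $Q_{j+1}\binom{a'}a=Q_j\binom{M+1-a}{a'-a}$. In both cases a Chernoff bound proves the claim.

*Step 4: enough final strings arrive.* Fix a block of round $s$ and a member $i$ of its audience, in zone $z$. The total number of final strings whose audience contains $i$ is

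$$
(1+o(1))\binom{|\mathcal C|-1}{g-1}\frac n{\theta Q_s}\,gb_s=(1+o(1))\,\gamma^sgm\le0.41\,|z| .
$$

The last inequality follows from $|z|\sim n/J$, $J\le\Lambda/20$ and $\Lambda\ge200$.

Reveal the receivers of the final strings of all other blocks. At least $|z|/2$ nodes of $z\setminus\{i\}$ receive none of these strings whose audience contains $i$. Call such a node *open* if it contacts $i$ during Deliver. These events are independent, and each has probability

$$
1-e^{-F/(2n)}\longrightarrow1-e^{-4/g}>3.5/g.
$$

Thus w.h.p. at least $1.5|z|/g$ nodes are open.

Now reveal the receivers of the $gb_s$ strings of our block, one at a time. Each string reaches an open node not reached before with conditional probability at least $1.5/g-gb_s/|z|\ge1.4/g$. By a Chernoff bound, w.h.p. at least $b_s$ distinct open nodes are reached. They deliver distinct final strings of our block to $i$.

*Step 5: decoding.* The movement of strings does not depend on the XOR coefficients. By Step 3 and (9), w.h.p. a member of a block's audience can therefore recover the block from $b_j$ of its random XORs, where $j$ is the round.

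By Step 4, node $i$ recovers every block of round $s$ whose audience contains it. Suppose that it has done so for round $j+1$. It then knows all items of round $j+1$ whose audience contains it. These include all $b_j$ XORs of every block of round $j$ whose audience contains it, so it recovers those blocks too. Downward induction ends with the items of round 1 addressed to $i$, which are its packets.

Failure is determined by the contacts and the shared randomness, and $\lambda F/m=1-1/\Lambda$. Lemma 2 applies. Since $g\ge e^{\Lambda-44}/2$ and $n=2/\beta$,

$$
D\le4F\le\frac{32n}g\le\frac{128\,e^{44}}\beta\,e^{-\Lambda}\le\frac{e^{49}}\beta\,e^{-2/\rho}.\qquad∎
$$

For $1/100<\rho<1$, the two-hop algorithm of [1] satisfies (1), and $e^{200-2/\rho}\ge1$. Together with Lemma 3, this proves Theorem 1(b) with $C=4e^{200}$.

### 4.2 Delay-Throughput Tradeoff at Vanishing Load

Scaling laws are usually stated for the normalized delay $\mu D$, which is of order $n$ under two-hop routing. Theorem 1(a) reads

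$$
\mu D\ge\frac n2\,e^{-2/\rho}. \tag{10}
$$

With long packets, this bound gives the correct order of the load at every delay $n^\alpha$ with $0<\alpha<1$.

**Theorem 2.** *Fix $\alpha\in(0,1)$. Let $\rho_n(\alpha)$ be the supremum of the loads at which some code, with some packet length, achieves $\mu D\le n^\alpha$. There is an absolute constant $c>0$ such that, for all large $n$,*

$$
\frac{c\,\alpha}{\ln n}\le\rho_n(\alpha)\le\frac2{(1-\alpha)\ln n-\ln2}.
$$

By (2), routing supports only load $O(n^{\alpha-1})$ at this delay. The upper bound in Theorem 2 is a rearrangement of (10). The lower bound follows from the next lemma with $d=\lceil n^{\alpha/2}\rceil$.

**Lemma 4.** *For all large $n$, every integer $d\in[\ln^4n,\,n]$, and all $B\ge B_0(n)$, some code achieves*

$$
\rho=\Omega\Big(\frac{\ln d}{\ln^2n}\Big),\qquad\mu D=O(d\ln^2n),
$$

*with absolute implied constants.*

*Proof.* We first show how to send bits to exactly uniform random nodes. We then use this to double the audience repeatedly.

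*Step 1: mixing.* A *slot* lasts $2d$ time units, and each node uses its first $d$ outgoing contacts in the slot. These exist w.h.p., and we again use independent continuations in the analysis. A *pass* consists of $\ell=\lceil2\ln n/\ln d\rceil+1$ slots. Let $P_t(v,u)$ be the fraction of the $d$ contacts of $v$ in slot $t$ that go to $u$, and put $P=P_1\cdots P_\ell$.

Let $p$ be a probability vector independent of $P_t$, with $\|p\|_\infty\le a$. Then $(pP_t)(u)$ is a sum of independent variables in $[0,a/d]$, with mean $(1-p(u))/(n-1)$. If $x$ is at least six times the mean, such a sum exceeds $x$ with probability at most $2^{-xd/a}$. Since $\sqrt d\ge\ln^2n$, w.h.p.

$$
\|pP_t\|_\infty\le\max\{7/n,\ a/\sqrt d\}.
$$

Starting from the uniform vector, this shows that all column sums of every product $P_1\cdots P_t$ are at most $7$. Starting from point masses, it shows that all entries of $P_1\cdots P_{\ell-1}$ are at most $7/n$.

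Given the latter event, each entry of $P$ is a sum of independent variables in $[0,7/(nd)]$ with mean $(1+o(1))/n$. By a Chernoff bound, all entries of $P$ are w.h.p. at least $1/(2n)$.

We use $O(\log n)$ passes, and we condition on contacts for which all these properties hold in every pass. For fixed $n$ there are finitely many patterns of used contacts, so the limits $B\to\infty$ below are uniform over them.

*Step 2: sending bits to uniform nodes.* Suppose that each node starts a pass with at most $dB/8$ bits to send. In each slot, every bit independently picks one of the $d$ contacts of its current holder and travels along it. The choices come from the shared seed. By the bound on column sums, a contact carries at most $7B/8$ bits on average. Hence no contact overflows, with probability tending to one as $B\to\infty$.

A bit that starts at $v$ and ends at $u$ is declared *accepted* with probability $1/(2nP(v,u))$. Thus the bits are accepted independently with probability $1/2$, and an accepted bit is at an exactly uniform node.

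*Step 3: files.* Let $m=\lfloor d/4000\rfloor$, and let $G$ be the least power of two with $G\ge n$. For $g=1,2,4,\dots$, define

$$
f_1=\frac{2m}n,\qquad f_{2g}=\frac{(1+1/g)f_g}{2n^g}.
$$

At stage $g\le G$, each node $u$ holds a file $X_{u,\mathbf a}$ of $\lceil f_gB\rceil$ bits for every $g$-tuple $\mathbf a$ of nodes, with repetitions allowed. We maintain the following property: node $i$ can recover its batch of $m$ packets from the bits it has received and the files $X_{u,\mathbf a}$ in whose tuple it occurs.

A *parity* of a file is a random XOR of its bits. Each assertion below about counts or recovery holds with probability tending to one as $B\to\infty$, by the law of large numbers and (9).

To start, the source of the flow to $i$ sends $6mB$ parities of its batch in one pass. Each node $u$ accepts $3mB/n$ of them on average and keeps $\lceil f_1B\rceil$ as $X_{u,(i)}$. Together these files contain at least $2mB$ parities, so they determine the batch.

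To pass from $g$ to $2g$, node $u$ forms $\lceil(1+3/g)f_gB\rceil$ parities of each file $X_{u,\mathbf a}$. It sends $8g$ copies of each parity in one pass. By Chebyshev's inequality, at least $g$ copies are accepted with probability at least $1-1/(4g)$. In that case, label the parity by the tuple $\mathbf a'$ of endpoints of the $g$ lowest-numbered accepted copies. This tuple is uniform.

Since $(1+3/g)(1-1/(4g))\ge1+2/g$, each label occurs at least $(1+2/g)f_gB/n^g$ times on average. Let $Y_{\mathbf a,\mathbf a'}$ consist of the first $2\lceil f_{2g}B\rceil$ parities with label $\mathbf a'$. As $\mathbf a'$ varies, these strings contain at least $(1+1/g)f_gB$ parities, so they determine $X_{u,\mathbf a}$.

For each unordered pair of distinct tuples $\mathbf a,\mathbf a'$, node $u$ computes

$$
Y_{\mathbf a,\mathbf a'}\oplus Y_{\mathbf a',\mathbf a}.
$$

It cuts the result into two halves, which become the files of the concatenated tuples $\mathbf a\mathbf a'$ and $\mathbf a'\mathbf a$. The file of $\mathbf a\mathbf a$ is zero.

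A node occurring in $\mathbf a$ has received $Y_{\mathbf a',\mathbf a}$ for every $\mathbf a'$, including $\mathbf a'=\mathbf a$. From the new files in whose tuples it occurs, it can therefore compute every $Y_{\mathbf a,\mathbf a'}$, and hence $X_{u,\mathbf a}$. The property is preserved.

At stage $G$, each node sends $\lceil3nf_GB\rceil$ parities of each of its files in one last pass. Every node accepts about $1.5f_GB$ parities of every file. It recovers all the files, and hence its batch.

*Step 4: load and delay.* The recursion gives

$$
gn^gf_g\le2m\prod_{j\ge0}(1+2^{-j})\le2e^2m<15m.
$$

Up to rounding terms independent of $B$, a node thus starts with at most $6mB$ bits in the first pass, $480mB$ in a doubling pass, and $45mB$ in the last pass. All of these are below $dB/8$, as Step 2 requires.

A batch takes time $F=2d\ell(\log_2G+2)=O(d\ln^2n/\ln d)$. For a sufficiently large $B_0(n)$, its failure probability tends to zero as $n\to\infty$. Apply Lemma 2 with $\lambda=m/(2F)$. This gives $\rho=m/F$ and $\mu D\le2F$, as claimed. ∎

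### 4.3 Case Studies under Random Waypoint and Random Direction Models

Consider nodes with transmission range $d_0$ and mean relative speed $\bar v$ in a square of side $L$. The Poisson model fitted to these mobility models has $\beta\approx2c_1d_0\bar v/L^2$, where $c_1=1.3683$ for random waypoint and $c_1=1$ for random direction [1, 2]. Let $\tau=n/L^2$ be the node density. For the fitted model, the expression $(2/\beta)e^{-2/\rho}$ in Theorem 1 becomes

$$
\frac{n}{c_1\tau d_0\bar v}\,\exp\Big(-\frac{c_1\tau d_0\bar v}{\lambda}\Big).
$$

At fixed density and traffic rate, the optimal delay remains linear in $n$. Its coefficient falls exponentially in speed and range, whereas the routing bound (2) falls only quadratically. This is a statement about the fitted Poisson model. Actual trajectories are partly predictable, and we do not claim Lemma 1 for them.

## 5 Numerical Results and Discussions

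Table 1 evaluates the bounds on $\beta D$. The entries come from the formulas above, and no simulation is involved.

**Table 1.** Bounds on $\beta D$ for large $n$.

| Load $\rho$ | Lower bound for routing, (2) | Lower bound for all codes | Achievable |
|---|---|---|---|
| $0.9$ | $0.035$ | $0.217$ | $40$, by (1) |
| $0.5$ | $0.019$ | $0.037$ | $8$, by (1) |
| $0.01$ | $3.8\times10^{-4}$ | $2.8\times10^{-87}$ | $2.7\times10^{-66}$, by Lemma 3 |

At high load, Lemma 1 improves on (2) even though it covers a larger class of algorithms. This also happens in small networks. For $n=20$ and $\beta=6.96\times10^{-4}\,\mathrm s^{-1}$, a setting used in [1], and $\rho=0.8$, Lemma 1 gives about $281$ s and (2) gives about $46$ s.

The last row describes a limit and not a practical operating point. We have not optimized the constants, and Algorithm 1 needs an extremely large network. The code of Lemma 4 needs packets whose length is more than exponential in $n$. Both codes use the free control history. The lower bound has none of these restrictions, since it holds for all $n$ and $B$ and remains valid when nodes know less.

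Continuous time enters the lower bound at one specific point. Contacts occur one at a time, so the sender in (5) is uniform given everything that precedes the contact. This can fail in a slotted model where transmissions may depend on all simultaneous meetings, and we make no claim about such models.

## 6 Conclusions

We studied ICMNs with Poisson meetings and free knowledge of the past, under arbitrary causal network coding with exact decoding. At fixed loads bounded away from $1$, the optimal delay of a large network is $e^{-2/\rho}/\beta$ up to a constant factor. A constant load therefore requires delay of the order of the inter-meeting time under every code, while the linear tradeoff (2) is a limitation of routing. With unrestricted packet length, the optimal load at normalized delay $n^\alpha$, for fixed $0<\alpha<1$, is $\Theta(1/\log n)$.

The constant factor in Theorem 1 and the behavior as $\rho\to1$ remain open. So does the exact order at polylogarithmic delay. At normalized delay of order $\ln^6n$, Lemma 4 and (10) place the optimal load between $\Omega(\ln\ln n/\ln^2n)$ and $O(1/\ln n)$.
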